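# Successively Pruned Q-Learning with Unbounded Recall: Convergence for Every Discount Factor and a Sharp Asynchronous Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successively pruned Q-learning evaluates the greedy action by the smallest of its last $K$ estimates. Xue, Zhang and Dong showed that it converges for fixed $K$. We let the recall size $K_n$ grow with the iteration $n$. 1) In a basic Gaussian example, every recall size $o(n)$ leaves the leading maximization bias unchanged, while a suitable linear recall size cancels it. 2) For balanced step sizes and a window that only moves forward, the algorithm converges on every finite discounted MDP if and only if $n-K_n\to\infty$. 3) The almost sure rate $O(\sqrt{\ln n/n})$ is attainable with linear recall. 4) For arbitrary asynchronous updates, the critical discount factor is exactly $1/(2-\rho)$, where $\rho$ is the weight that an estimate retains across one window. The original theorem is the case $\rho=1$.

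## KEYWORDS

Q-learning; Overestimation; Successive pruning; Asynchronous stochastic approximation; Bellman residual

## 1 INTRODUCTION

Q-learning [12] estimates the optimal action values of a Markov decision process (MDP) from samples, and it converges in the tabular setting [6, 10]. Its target maximizes over noisy estimates and is therefore biased upwards [9]. Many remedies train several tables [4, 5, 7]. Xue, Zhang and Dong [14] instead reuse the history of one table: they select the greedy action and take the minimum of its last $K$ values. Their Theorem 1 gives almost sure convergence for fixed $K$.

With fixed $K$ and vanishing step sizes, the recalled tables merge and the method becomes a small perturbation of Q-learning. This explains its convergence, but it also limits its effect on the bias. We ask whether convergence survives when the window is long enough to matter. Section 2 fixes the setting. Section 3 shows why long windows are needed and why they are difficult. Section 4 proves convergence and a rate under regular sampling. Section 5 treats arbitrary update schedules, and Section 6 concludes. The contributions are:

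- We prove convergence with unbounded recall for every discount factor $\gamma<1$. For balanced step sizes our condition is necessary and sufficient (Theorem 1).
- We give almost sure rates for linear recall (Theorem 2).
- We find the exact critical discount factor for arbitrary schedules, with a three-state counterexample above it (Theorem 3).

**Related Work.** The closest result is Theorem 1 of [14], and we know of no later extension of it. Averaged-DQN [1] and self-correcting Q-learning [15] also use a fixed number of past estimates. Generalized Q-learning [7] covers targets that are 1-Lipschitz functions of a fixed number of tables. Tsitsiklis [10] allows unbounded delays, for maps that contract towards their fixed point or are monotone and continuous. The pruned target is discontinuous and can triple an error, so these results do not apply.

Several of our tools are borrowed. The separation of the noise follows [10], and the comparison of update clocks follows Borkar [3]. Controlling only one sign of the Bellman residual comes from Tsitsiklis's analysis of optimistic policy iteration [11]. Our counterexample is in the spirit of the cyclic example of Williams and Baird [13] for asynchronous policy iteration; see [2] for a remedy and [8] for recent counterexamples in Monte Carlo control. The new ingredients are the two contraction estimates for the pruned target (Lemmas 3 and 4) and the construction that attains the threshold.

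## 2 MARKOV DECISION PROCESS

Let $(S,A,P,R,\gamma)$ be a finite MDP with $0<\gamma<1$. We write $i=(s,a)$ for a pair, $R(i)$ for its mean reward, and $(Pv)(i)=\sum_{s'}P(s'|i)v(s')$. The norm is the maximum norm. Products and inequalities of vectors are componentwise, and scalars also denote constant vectors.

The Bellman operator $TQ=R+\gamma P\max_aQ(\cdot,a)$ has fixed point $Q^*$, and $V^*=\max_aQ^*(\cdot,a)$. Iterating the monotone map $T$ shows that, for a scalar $d\ge0$,

$$TQ\le Q+d\quad\Longrightarrow\quad Q^*\le Q+\frac d{1-\gamma}.\tag{1}$$

Let $1\le K_n\le n+1$ and $m_n=n-K_n+1$. The *window* at time $n$ is $\{m_n,\dots,n\}$. With any tie-breaking rule, the algorithm is

$$a_n(s)\in\arg\max_aQ_n(s,a),\qquad Y_n(s)=\min_{m_n\le k\le n}Q_k(s,a_n(s)),\tag{2}$$

$$Q_{n+1}(i)=(1-\alpha_n(i))Q_n(i)+\alpha_n(i)\,[r_n(i)+\gamma Y_n(s'_n(i))].\tag{3}$$

A pair that is not updated has $\alpha_n(i)=0$. The following standard conditions are assumed throughout, for a filtration $(\mathcal F_n)$.

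- **(C1)** $Q_0$ is deterministic. The step sizes $\alpha_n(i)\in[0,1]$, the recall size $K_n$ and the actions $a_n(s)$ are $\mathcal F_n$-measurable. The samples of step $n$ are $\mathcal F_{n+1}$-measurable.
- **(C2)** When $\alpha_n(i)>0$, conditionally on $\mathcal F_n$, the reward $r_n(i)$ has mean $R(i)$ and uniformly bounded variance, and $s'_n(i)$ has law $P(\cdot|i)$.
- **(C3)** Almost surely, $\sum_n\alpha_n(i)=\infty$ and $\sum_n\alpha_n(i)^2<\infty$ for every $i$.

## 3 ANALYSIS OF THE PRUNED TARGET

### 3.1 Recall size and maximization bias

The bias analysis of [14] models the errors of successive tables as independent. In the following example their actual dependence can be computed.

**Proposition 1.** *Let a state $s$ have $M\ge2$ actions with independent $N(0,\sigma^2)$ rewards, all leading to a terminal state of value zero. Update every action with $\alpha_n=1/(n+1)$, and let $K_n$ be deterministic with $K_n/n\to\theta\in[0,1)$. If $e_M$ is the expected maximum of $M$ independent standard normal variables, then*

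$$\sqrt n\;\mathbb E[Y_n(s)-V^*(s)]\to\sigma\left(e_M-\sqrt{\frac{2\theta}{\pi(1-\theta)}}\right).$$

**Proof.** For $k\ge1$, $Q_k(s,a)$ is a sample mean, so $\operatorname{Cov}(Q_k(s,a),Q_l(s,a))=\sigma^2\min(1/k,1/l)$. Hence $(\sqrt n\,Q_k(s,a)/\sigma)_{1\le k\le n,\,a}$ has the law of $(Z_a+B_a(n/k-1))$, where the standard normal variables $Z_a$ and Brownian motions $B_a$ are all independent. The greedy action depends only on the $Z_a$. Therefore

$$\sqrt n\,\mathbb E Y_n(s)/\sigma=e_M+\mathbb E\min_{m_n\le k\le n}B_1(n/k-1).$$

The grid has vanishing mesh, and its right endpoint tends to $b=\theta/(1-\theta)$. By dominated convergence and the reflection principle, the last term tends to $-\sqrt{2b/\pi}$. ∎

Thus every $K_n=o(n)$ gives the same leading bias as Q-learning. That bias vanishes at $\theta=\pi e_M^2/(2+\pi e_M^2)$, which equals $1/3$ for two actions.

### 3.2 Failure of contraction

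Take $Q^*(s,\cdot)=(0,-2)$, a current table $(-1,-1)$ and a recalled table $(0,-3)$. Both tables have error $1$. The target is $-1$ or $-3$ according to the greedy action, and an arbitrarily small perturbation can force either choice. So the target is discontinuous and can have error $3$. A convergence proof for long windows needs more than the size of the error.

## 4 SUCCESSIVELY PRUNED Q-LEARNING WITH GROWING RECALL

Put $V_n=\max_aQ_n(\cdot,a)$ and

$$x_n=Q_n-Q^*,\qquad v_n=V_n-V^*,\qquad y_n=Y_n-V^*.$$

The *Bellman residual* is $D_n=TQ_n-Q_n=\gamma Pv_n-x_n$, and the *pruning gap* is $G_n=V_n-Y_n\ge0$. From (2),

$$y_n\le v_k\quad(m_n\le k\le n),\qquad G_n(s)=\max_{m_n\le k\le n}(x_n-x_k)(s,a_n(s)).\tag{4}$$

Let $\pi_{k,n}=\prod_{j=k}^{n-1}(1-\alpha_j)$ and $b_{j,n}=\alpha_j\pi_{j+1,n}$, so that $\sum_{j=k}^{n-1}b_{j,n}=1-\pi_{k,n}$.

### 4.1 Noise and update clocks

**Lemma 1.** *Almost surely, $(Q_n)$ is bounded and there are vectors $W_n\to0$ such that, for all $k\le n$,*

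$$x_n=\pi_{k,n}x_k+\gamma\sum_{j=k}^{n-1}b_{j,n}Py_j+W_n-\pi_{k,n}W_k.\tag{5}$$

**Proof.** Let $\xi_j$ be martingale differences whose conditional variances are bounded on almost every path. By (C3), $\sum_j\alpha_j\xi_j$ converges almost surely. The factors $\pi_{j+1,n}\in[0,1]$ are nondecreasing in $j$ and tend to zero for fixed $j$. Summation by parts gives $\sum_{j<n}b_{j,n}\xi_j\to0$. Below, the noise is taken to be zero when $\alpha_j(i)=0$.

First apply this to $\xi_j=r_j-R$. Call the resulting sequence $Z_n$, and let $z=\sup_n\|Z_n\|$. Each entry of $Q_{n+1}-Z_{n+1}$ is a convex combination of the entries of $Q_n-Z_n$ and $R+\gamma Y_n(s'_n)$. Since $\|Y_n\|\le\max_{k\le n}\|Q_k\|$, induction gives

$$\|Q_n-Z_n\|\le\max\{\|Q_0\|,\ (\|R\|+\gamma z)/(1-\gamma)\}.$$

So $(Q_n)$ is bounded, and the first paragraph also applies to $\xi_j=r_j-R+\gamma(Y_j(s'_j)-PY_j)$. For this noise set $W_n=\sum_{j<n}b_{j,n}\xi_j$. Unrolling $x_{j+1}=(1-\alpha_j)x_j+\alpha_j(\gamma Py_j+\xi_j)$ gives (5). ∎

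On a given path, call the step sizes **steady** if there are speeds $\mu_i>0$ and times $0=t_0<t_1<\cdots$, with $t_n\to\infty$ and $t_{n+1}-t_n\to0$, such that for every $i$ and $L>0$,

$$\max_{k\le n,\ t_n-t_k\le L}\Big|\sum_{j=k}^{n-1}\alpha_j(i)-\mu_i(t_n-t_k)\Big|\to0.\tag{6}$$

Call them **balanced** if this holds with all $\mu_i=1$. The usual sampling schemes are examples.

1). *Synchronous updates* with a common positive step size are balanced, with $t_n=\sum_{j<n}\alpha_j$.

2). *Count-based step sizes.* Let the $\nu$-th update of each pair use $c/(\nu+c-1)$, where $c\ge1$, and let each pair's update frequency have a positive limit. The sum in (6) is $c\ln(n/k)+o(1)$. The step sizes are therefore balanced, with $t_n=c\ln(n+1)$.

3). *Markov sampling.* Let $\alpha_n(i)=\beta_n\mathbf 1\{i_n=i\}$. Here $(i_n)$ is an irreducible chain on the pairs with stationary law $\mu$, and $\beta_n$ is deterministic and nonincreasing, with $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$. The Poisson equation writes $\mathbf 1\{i_n=i\}-\mu_i$ as a bounded martingale difference plus a telescoping term. Hence $\sum_n\beta_n(\mathbf 1\{i_n=i\}-\mu_i)$ converges almost surely. The step sizes are steady, with $t_n=\sum_{j<n}\beta_j$.

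**Conventions for Lemmas 2–4.** Fix a path on which Lemma 1 holds, the step sizes are steady, and $m_n\to\infty$. Set

$$\chi=\frac{(1-\gamma)^2}8,\qquad L=\frac{\ln(1/\chi)}{\min_i\mu_i},\qquad\lambda=\frac{2+\gamma}3,\qquad\bar\mu=\max_i\mu_i.$$

For a large index $N$, let $E=E_N=\sup_{n\ge N}\|x_n\|$ and $w_N=\sup_{n\ge N}\|W_n\|$. Let $N_1,N_2,N_3$ be, successively, the least indices such that

$$m_n\ge N\ \text{ for all }n\ge N_1,\qquad t_{N_2}\ge t_{N_1}+L+1,\qquad m_n\ge N_2\ \text{ for all }n\ge N_3.$$

The symbol $\varepsilon$ denotes a quantity $\eta_NE_N+Cw_N$, where $\eta_N\to0$ and $C$ is independent of $N$. It may change from line to line, and it is uniform in all other indices. By (4), $\|y_j\|\le3E$ for $j\ge N_1$.

Finally, let $v(t)=v_n$ for $t_n\le t<t_{n+1}$. Let $\underline n$ be the first index with $t_n-t_{\underline n}\le L$, and define

$$F(t)(i)=\int_0^L\mu_ie^{-\mu_iu}\,(Pv(t-u))(i)\,du.$$

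**Lemma 2.** *For $N_1\le k\le n$ with $t_n-t_k\le L+2$, and for $t,t'\ge t_{N_1}$ with $|t-t'|\le L+1$,*

$$\|x_n-x_k\|\le4\bar\mu E(t_n-t_k)+\varepsilon,\qquad\|v(t)-v(t')\|\le4\bar\mu E|t-t'|+\varepsilon.\tag{7}$$

*For $n\ge N_2$ and $t\ge t_{N_1}+L$,*

$$\Big\|x_n-\gamma\sum_{j=\underline n}^{n-1}b_{j,n}Py_j\Big\|\le\chi E+\varepsilon,\tag{8}$$

$$\Big\|\sum_{j=\underline n}^{n-1}b_{j,n}Pv(t-t_n+t_j)-F(t)\Big\|\le\varepsilon.\tag{9}$$

**Proof.** By (5), $|x_n-x_k|\le4E(1-\pi_{k,n})+2w_N$. Together with $1-\pi_{k,n}\le\sum_{j=k}^{n-1}\alpha_j$ and (6), this gives the first part of (7). The second part follows because the maximum is 1-Lipschitz and the mesh of $(t_n)$ vanishes.

By (6) and square summability, $\pi_{k,n}(i)=e^{-\mu_i(t_n-t_k)}+o(1)$, uniformly for $t_n-t_k\le L+2$. So (5) with $k=\underline n$ gives (8).

For (9), place mass $b_{j,n}(i)$ at the point $u=t_n-t_j$. The distribution function of this measure converges to $1-e^{-\mu_iu}$, uniformly on $[0,L]$. Cut $[0,L]$ into $J$ equal intervals and replace $Pv(t-u)$ by one of its values on each interval. By (7), the left side of (9) is at most $8\bar\mu EL/J+\varepsilon+JE\cdot o(1)$, where neither $\varepsilon$ nor $o(1)$ depends on $J$. Now let $J=J_N$ tend to infinity sufficiently slowly. ∎

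### 4.2 Convergence

The first estimate places no restriction on the length of the window. It only asks that $m_n$ be nondecreasing, which means that a discarded table is never recalled.

**Lemma 3.** *Suppose that the step sizes are balanced and $m_n$ is nondecreasing. With $(\cdot)^+$ denoting the positive part, put*

$$U=\sup_{n\ge N}\|x_n^+\|,\qquad d=\sup_{n\ge N}\|D_n^+\|,\qquad\Phi_N=\max\{U,\ d/(1-\gamma)\}.$$

*Then $E_N\le\Phi_N$, and $\Phi_{N_2}\le\lambda\Phi_N+Cw_N$ for all large $N$.*

**Proof.** The first claim follows from (1). Note also that $d\le2E$. Set $h=\chi/4$ and $q=e^{-h}$.

*Step 1: a lower bound on the target.* Let $t_n\ge t_{N_1}+1$, and choose $l$ with $t_l\le t_n-h<t_{l+1}$. We claim that, for $l\le j<n$ and $m_n\le k\le n$,

$$\gamma Py_j\le x_k+d+4Eh+\varepsilon.\tag{10}$$

If $k\le j$, then $m_j\le m_n\le k\le j$, so (4) gives $\gamma Py_j\le\gamma Pv_k\le x_k+d$. If $k>j$, then $\gamma Py_j\le\gamma Pv_j\le x_j+d$, and (7) gives (10).

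Insert (10) into (5) started at $l$, use $\pi_{l,n}=q+o(1)$, and then add $Q^*$ to both sides:

$$Q_n\le qQ_l+(1-q)(Q_k+d+4Eh)+\varepsilon.$$

Evaluate this at $(s,a_n(s))$, with $k$ attaining the minimum in (2). Since $Q_l(s,a_n(s))\le V_l(s)$, we obtain $V_n\le qV_l+(1-q)(Y_n+d+4Eh)+\varepsilon$. Equivalently,

$$y_n\ge\frac{v(t_n)-q\,v(t_n-h)}{1-q}-d-4Eh-\varepsilon.\tag{11}$$

*Step 2: the average of this bound telescopes.* Let $n\ge N_2$. Then (11) holds at every index $j\in[\underline n,n)$. Use (8), and use (9) with $t=t_n$ and with $t=t_n-h$:

$$x_n\ge\gamma\,\frac{F(t_n)-qF(t_n-h)}{1-q}-\gamma(d+4Eh)-\chi E-\varepsilon.$$

All speeds equal one, so a change of variable and (7) give

$$\begin{aligned}F(t_n)-qF(t_n-h)&=\Big(\int_0^h-\int_L^{L+h}\Big)e^{-u}Pv(t_n-u)\,du\\&\ge(1-q)\,(Pv_n-4Eh-\chi E-\varepsilon).\end{aligned}$$

Since $8h+2\chi=(1-\gamma)^2/2$, we conclude that

$$D_n\le\gamma d+\tfrac12(1-\gamma)^2E+\varepsilon.$$

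Also $y_j\le v_j\le U$, so (8) gives $x_n\le\gamma U+\chi E+\varepsilon$. These two bounds and $E\le\Phi_N$ yield

$$\Phi_{N_2}\le\Big(\frac{1+\gamma}2+\eta_N\Big)\Phi_N+Cw_N.$$

As $(1+\gamma)/2<\lambda$, the lemma follows. ∎

For unequal speeds we use the clock length $\tau_n=t_n-t_{m_n}$ of the window. Say that the window **grows slowly** if, for every $L'>0$,

$$\max_{j\le n,\ t_n-t_j\le L'}(\tau_n-\tau_j)\to0.\tag{12}$$

This condition permits $\tau_n\to\infty$. It holds whenever $\tau_n$ has a finite limit, for instance under Markov sampling with $\beta_n=c/(n+c)$ and $K_n/n\to\theta<1$.

**Lemma 4.** *Suppose that the step sizes are steady and the window grows slowly. Put $g=\sup_{n\ge N}\|G_n\|$ and $\Psi_N=\max\{E_N,\ 2g/(1-\gamma)\}$. Then $\Psi_{N_3}\le\lambda\Psi_N+Cw_N$ for all large $N$.*

**Proof.** Let $n\ge N_3$ and $m_n\le k\le n$, so that $k\ge N_2$. For $\underline n\le j<n$, the time $t'=t_k-t_n+t_j$ is at least $t_{N_1}$. By (12), it satisfies

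$$t_j\ge t'\ge t_j-\tau_n\ge t_{m_j}-o(1).$$

If $t'\ge t_{m_j}$, then (4) gives $y_j\le v(t')$. Otherwise (4) and (7) give $y_j\le v_{m_j}\le v(t')+\varepsilon$. Hence (8) and (9) imply

$$x_n\le\gamma F(t_k)+\chi E+\varepsilon.$$

On the other hand, $y_j\ge v_j-g$ for all $j\ge N$. Applying (8) and (9) at the index $k$ gives

$$x_k\ge\gamma F(t_k)-\gamma g-\chi E-\varepsilon.$$

Subtract these inequalities and use (4) to get $\|G_n\|\le\gamma g+2\chi E+\varepsilon$. From (8) we also have $\|x_n\|\le\gamma(E+g)+\chi E+\varepsilon$. By the choice of $\chi$, both $2\|G_n\|/(1-\gamma)$ and $\|x_n\|$ are at most $\frac{1+\gamma}2\Psi_N+\varepsilon$. Conclude as in Lemma 3. ∎

**Theorem 1.** *Let $\gamma\in(0,1)$ be arbitrary. Suppose that, almost surely, $n-K_n\to\infty$ and one of the following holds:*

*1). the step sizes are balanced and $m_n$ is nondecreasing;*

*2). the step sizes are steady and the window grows slowly.*

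*Then $Q_n\to Q^*$ almost surely. Conversely, if $m_n$ is nondecreasing and $n-K_n\not\to\infty$, convergence fails in an MDP with one state and one action.*

**Proof.** The sequences $\Phi_N$ and $\Psi_N$ are finite by Lemma 1. They are nonincreasing and dominate $E_N$. Since $w_N\to0$, Lemma 3 or Lemma 4 shows that the relevant limit is at most $\lambda$ times itself. That limit is therefore zero.

For the converse, take reward $1$ and $Q_0=0$. Induction gives $Q_n<Q^*=1/(1-\gamma)$ for every $n$. The sequence $m_n$ is eventually equal to some $m$, and from then on $Y_n\le Q_m$. Thus $\limsup Q_n\le1+\gamma Q_m<Q^*$. ∎

For example, case 1) allows the algorithm to recall all tables except the first $\ln\ln n$.

### 4.3 Convergence rate

**Theorem 2.** *Suppose that:*

*1). the rewards are bounded;*

*2). the step sizes are count-based as in Section 4.1, with parameter $c\ge1$ and positive limiting update frequencies;*

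*3). $m_n$ is nondecreasing and $\limsup K_n/n\le\theta<1$.*

*Put*

$$\kappa=\frac{\ln\frac3{2+\gamma}}{\ln\frac1{1-\theta}+\frac1c\Big(1+\ln\frac8{(1-\gamma)^2}\Big)}.$$

*If $\kappa>1/2$, then $\|Q_n-Q^*\|=O(\sqrt{\ln n/n})$ almost surely. Otherwise $\|Q_n-Q^*\|=O(n^{-\kappa'})$ almost surely, for every $\kappa'<\kappa$.*

**Proof.** The iterates now have a deterministic bound, and so does the noise in Lemma 1. After the $\nu$-th update of a pair $i$, $W_n(i)$ is a weighted sum of the noises at its update times. These noises are martingale differences by optional skipping.

The weights are deterministic and sum to at most one. Consecutive weights have ratio $(l+c-1)/l\ge1$, so each is at most the last one, $c/(\nu+c-1)$. Their squares therefore sum to at most $c/\nu$. Azuma's inequality and the Borel–Cantelli lemma give $W_n(i)=O(\sqrt{\ln\nu/\nu})$. As $\nu$ is of order $n$, we get $w_N=O(\sqrt{\ln N/N})$.

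Since $t_n=c\ln(n+1)$,

$$\limsup_{N\to\infty}\frac{N_2}N\le\frac{e^{(L+1)/c}}{1-\theta}=\lambda^{-1/\kappa}.$$

Fix $0<\kappa'<\kappa$, and put $B=\lambda^{-1/\kappa'}$ and $n_k=\lceil B^k\rceil$. For large $k$, Lemma 3 gives

$$\Phi_{n_{k+1}}\le B^{-\kappa'}\Phi_{n_k}+O(\sqrt k\,B^{-k/2}).$$

Thus $\Phi_{n_k}=O(\sqrt k\,B^{-k/2})$ if $\kappa'>1/2$, and $\Phi_{n_k}=O(B^{-k\kappa'})$ if $\kappa'<1/2$. Monotonicity of $\Phi_N$ extends these bounds to all $N$. ∎

For every $\gamma$ there is a fixed $\theta>0$ such that $\kappa>1/2$ for all large $c$. Linear recall is therefore compatible with the rate of estimating a single mean, up to a logarithmic factor.

## 5 GENERALIZED TO ARBITRARY UPDATE SCHEDULES

We now assume nothing about the step sizes beyond (C1)–(C3). Define the *retention*

$$\rho=\liminf_{n\to\infty}\ \min_i\prod_{j=m_n}^{n-1}(1-\alpha_j(i)).$$

A fixed recall size has $\rho=1$, so the first part of the next theorem contains Theorem 1 of [14].

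**Theorem 3.**

*1). Almost surely on the event that $n-K_n\to\infty$ and $\gamma(2-\rho)<1$, we have $Q_n\to Q^*$. In particular, $n-K_n\to\infty$ suffices when $\gamma<1/2$.*

*2). Let $\beta_n\in(0,1)$ and $m_n\to\infty$ be any deterministic step sizes and window starts with*

$$\sum_n\beta_n=\infty,\qquad\sum_n\beta_n^2<\infty,\qquad\prod_{j=m_n}^{n-1}(1-\beta_j)\to\rho_0.$$

*If $\gamma(2-\rho_0)>1$, there are a deterministic three-state MDP, a table $Q_0$, and a deterministic schedule $\alpha_n(i)\in\{0,\beta_n\}$ satisfying (C3), such that $\rho\ge\rho_0$ and $\|Q_n-Q^*\|\ge1$ for all $n$.*

**Proof of 1).** By (5) and (C3), an asymptotic scalar upper or lower bound on $y_n$ gives $\gamma$ times that bound on $x_n$. Since $y_n\le\|x_n^+\|$, it follows that $\|x_n^+\|\to0$, and hence $y_n\le o(1)$.

Let $E=\limsup\|x_n\|$. Uniformly for $m_n\le k\le n$, equation (5) now gives

$$x_n-x_k\le(1-\pi_{k,n})\|x_k\|+o(1)\le(1-\rho)E+o(1).$$

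By (4), $y_n=v_n-G_n\ge-(2-\rho)E-o(1)$. Thus $E\le\gamma(2-\rho)E$, which forces $E=0$.

**Proof of 2).** We pass an error around a cycle of three states. Pruning amplifies it enough to compensate for discounting.

*Constants.* Choose, in this order:

- $\ell\in(\rho_0,1)$ with $\Gamma:=\gamma(2-\ell)>1$, and set $\Delta=1-\ell$;
- $\eta\in(0,\Delta)$ with $\ell-2\eta>\rho_0$, and set $\Lambda=-\ln(\ell-2\eta)$;
- $\delta>0$ with $e^{-\Lambda-3\delta}>\rho_0$;
- an integer $M$ with $\Gamma(1-e^{-M\delta})\ge1$.

Use the clock $t_n=-\sum_{j<n}\ln(1-\beta_j)$. There is an $n_0$ such that, for all $n\ge n_0$,

$$t_n-t_{m_n}\ge\Lambda+3\delta,\qquad t_{n+1}-t_n\le\delta,\qquad\beta_n\le\eta/M.\tag{13}$$

No pair is updated before $n_0$.

*The MDP.* The states are the integers modulo $3$, and the actions are $0,\dots,M$. Every action leads from $s$ to $s-1$. Action $0$ has reward $0$, and the others have reward $-\Delta$. Thus $Q^*=R$. An update changes the *deficit* $z_n=Q^*-Q_n$ according to

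$$z_{n+1}(s,a)=(1-\beta_n)z_n(s,a)+\beta_n\,(-\gamma Y_n(s-1)).\tag{14}$$

Start with all deficits equal to $1$ at state $0$ and equal to $0$ elsewhere. By induction, the deficits stay nonnegative.

Call a state *charged* if all its deficits are at least $1$. Call $s$ *drained* at time $n$ if $z_k(s,0)\le\eta$ for $\min_{j\ge n}m_j\le k\le n$. As long as a drained state is not updated, action $0$ is its unique greedy action, because $\eta<\Delta$, and so $-Y_j(s)\le\eta$. Initially, state $0$ is charged and state $2$ is drained.

*One phase.* Suppose that $s$ is charged and $s-1$ is drained. State $s-1$ is not updated during the phase, so every update (14) at $s$ moves towards a value at most $\gamma\eta$. For $a=1,\dots,M$, perform the following two stages.

(i) Let $\ell_a$ be the minimum of $\ell$ and the current deficits of actions $1,\dots,a-1$ at $s$. Update only $(s,a)$ until its deficit falls below $\ell_a$. By (13), a final update undershoots its threshold by at most $\eta/M$. Inductively, $\ell_a\ge\ell-(a-1)\eta/M>\ell-\eta>\eta$, so the stage ends at some finite time $n$.

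Let $k<n$ be the last time at which $z_k(s,a)\ge1$. If $n>k+1$, then

$$\ell-\eta\le z_{n-1}(s,a)\le\eta+e^{-(t_{n-1}-t_{k+1})},$$

so $t_{n-1}-t_{k+1}\le\Lambda$. In all cases, $t_n-t_k\le\Lambda+2\delta$.

(ii) At every time $j\ge n$ with $t_j<t_n+\delta$, update exactly the actions of state $s+1$. During this stage $Q_j(s,a)>-\Delta-\ell=-1$. This value exceeds those of actions $1,\dots,a-1$, and all remaining actions have values at most $-1$. So $a$ is the unique greedy action at $s$. By (13), the time $k$ is still in the window, and therefore

$$-\gamma Y_j(s)\ge\gamma(\Delta+1)=\Gamma.$$

Each stage (ii) has clock length at least $\delta$. After $M$ rounds, (14) shows that every deficit at $s+1$ is at least $\Gamma(1-e^{-M\delta})\ge1$. To finish the phase, update $(s,0)$ until $s$ is drained. This takes finite time, since $\gamma\eta<\eta$ and $m_n\to\infty$.

*Repetition.* Now $s+1$ is charged and $s$ is drained, so the next phase can begin. In any three consecutive phases, every pair is updated for clock length at least $M\delta$. Since $t_{n+1}-t_n\sim\beta_n$, condition (C3) holds. The inequality $\alpha_n(i)\le\beta_n$ gives $\rho\ge\rho_0$. Finally, the deficit of $(s,0)$ stays at least $1$ until $s+1$ is charged, so $\|Q_n-Q^*\|\ge1$ at all times. ∎

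For example, take $\beta_n=1/(n+2)$ and $K_n=\lceil(n+1)/3\rceil$, the recall fraction that cancels the leading two-action bias in Proposition 1. Then $\rho_0=2/3$. For $\gamma<3/4$, every schedule $\alpha_n(i)\in\{0,\beta_n\}$ satisfying (C3) converges. For every $\gamma>3/4$, some such schedule fails on some MDP. Synchronous updates and Markov sampling converge for all $\gamma<1$, by Theorem 1.

## 6 CONCLUSION

The convergence theorem of [14] extends from fixed to unbounded recall, including the linear windows at which pruning changes the leading bias. Under regular sampling no restriction on the discount factor is needed, because either the positive part of the Bellman residual or the pruning gap contracts. Under arbitrary schedules the critical discount factor is $1/(2-\rho)$.

Three questions are not settled here: 1) the boundary case $\gamma(2-\rho)=1$; 2) whether slow growth is necessary when the speeds are unequal; 3) the behaviour above the threshold under $\epsilon$-greedy exploration, whose step sizes are not known in advance to be steady.
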